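# Exact Learning Rates of Kernel Based Large-margin Unified Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Large-margin unified machines (LUMs) use convex losses that never vanish, so their target function may be unbounded. Fan and Xiang derived learning rates for kernel based LUMs from a covering number condition, a regularization error condition and a Tsybakov noise condition. Their power index is always below 1/2. For the same algorithm and the same conditions, with covering exponent below 2, we determine the exact worst-case power index of the excess misclassification error. It is strictly larger than theirs for all values of the parameters and can be as large as 1. In a wide range it also exceeds what the standard oracle inequality and a comparison theorem would give under an ideal variance bound. The upper bound comes from removing an explicit correction term from the estimator, and the matching lower bound holds for all regularization parameters simultaneously.

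**Keywords:** LUMs, exact learning rates, kernel methods, regularization, Tsybakov noise condition

**AMS Subject Classification Numbers.** 68Q32, 62H30, 41A46

## 1 Introduction

This paper determines how fast kernel based large-margin unified machines (LUMs) approach the Bayes rule in binary classification.

Let $X\subset\mathbb R^d$ be a compact domain and let $\mathbf z=\{z_i=(x_i,y_i)\}_{i=1}^m$ be drawn independently from a probability measure $P$ on $X\times\{-1,1\}$ with marginal $P_X$. Put $\eta(x)=P(y=1|x)$, $a(x)=|2\eta(x)-1|$ and $\operatorname{sgn}0=1$. The misclassification error $\mathcal R(\mathcal C)=P\{\mathcal C(x)\ne y\}$ is minimized by $f_c=\operatorname{sgn}(2\eta-1)$, and
$$\mathcal R(\operatorname{sgn}f)-\mathcal R(f_c)=\int_{\{\operatorname{sgn}f\ne f_c\}}a\,dP_X .$$

LUMs were introduced in [10] to connect hard and soft classification. The choice $p=q=1$ below is distance-weighted discrimination (DWD) [11].

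**Definition 1.** *Let $0\le p<\infty$, $0<q<\infty$ and $t_0=p/(1+p)$. The LUM loss is*
$$V(t)=\begin{cases}1-t,&t<t_0,\\ \frac1{1+p}\Big(\frac q{(1+p)t-p+q}\Big)^q,&t\ge t_0.\end{cases}$$

Let $K$ be a Mercer kernel with $K(x,x)\le\kappa^2$. Its reproducing kernel Hilbert space $(\mathcal H_K,\|\cdot\|)$ satisfies $\|f\|_\infty\le\kappa\|f\|$. The kernel based LUM is
$$f_{\mathbf z}=\arg\min_{f\in\mathcal H_K}F_{\mathbf z}(f),\qquad F_{\mathbf z}(f)=\frac1m\sum_{i=1}^mV(y_if(x_i))+\lambda\|f\|^2.\tag{1.1}$$

Fan and Xiang [7] obtained rates for (1.1) with power index at most $q/(2q+2)$, and asked whether a variance bound would improve them. Comparison theorems for LUMs, and rates with varying Gaussian kernels, are in [3]. The general oracle inequality [14, Theorem 7.23] uses variance bounds, but requires a loss that can be clipped, which $V$ is not. For the logistic loss, unbounded targets have been treated in [16] and recently in [8]. All these analyses bound the excess generalization error of the estimator and then apply a comparison theorem.

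Audibert and Tsybakov [1] showed that this route can be wasteful. They obtained better rates by minimizing the empirical misclassification error over a net, and by using pointwise deviation bounds. The second idea was applied to kernel ridge regression in [5]. Pointwise control of the estimator is not available under the conditions of [7], which place no restriction on $P_X$ and control the approximation only in the mean.

Our purpose is to find the exact power index of (1.1) under the conditions of [7]. To our knowledge it has not been determined before, even for DWD.

## 2 Key Properties and Main Results

We write $\lesssim$ and $\asymp$ for relations that hold up to constants depending only on $p,q,\kappa$ and the exponents and constants in (2.3), (2.6) and (2.7) below. Integrals are with respect to $P_X$ unless indicated otherwise. Expectations and empirical means are denoted by $P$ and $P_m$.

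### 2.1 Properties of LUM Loss

The function
$$\psi(t):=-V'(t)=\Big(1+\tfrac{1+p}q(t-t_0)_+\Big)^{-q-1}$$
is Lipschitz and takes values in $(0,1]$. We have $V''=0$ on $(-\infty,t_0)$, and
$$V''(t)\asymp(1+t)^{-q-2},\qquad |V'''(t)|\lesssim V''(t)\qquad(t>t_0).\tag{2.1}$$
Let $\Phi_x(u)=\eta(x)V(u)+(1-\eta(x))V(-u)$ and $e_x=\Phi_x-\inf\Phi_x$. Let $f_P(x)\in[-\infty,\infty]$ minimize $\Phi_x$. If $\eta(x)>1/2$, then $\psi(f_P(x))=(1-\eta(x))/\eta(x)$. The generalization error $\mathcal E(f)=PV(yf(x))$ satisfies $\mathcal E(f)-\mathcal E(f_P)=\int e_x(f(x))$.

**Lemma 1.** *With $c_1=1/(4\sup V'')$, for all $x$ and $u$,*
$$e_x(u)\ge\tfrac12a(x)\big(t_0+2c_1a(x)-f_c(x)u\big).\tag{2.2}$$

*Proof.* By symmetry let $\eta(x)\ge1/2$. Then $\Phi_x'(t_0)=-a$, so $\Phi_x'\le-a/2$ on $(-\infty,t_0+2c_1a]$. Integrating gives the claim. □

**Definition 2** ([15])**.** *$P$ has noise exponent $\tau\in[0,\infty]$ if, for some $C_\tau>0$,*
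$$P_X\{a\le C_\tau t\}\le t^\tau\qquad\text{for all }t>0.\tag{2.3}$$

Every $P$ has exponent $0$. Expressions in $\tau$ are read as limits when $\tau=\infty$.

### 2.2 Correction Term and Error Decomposition

Let $f_\lambda$ minimize $F(f)=\mathcal E(f)+\lambda\|f\|^2$ over $\mathcal H_K$. The regularization error is $\mathcal D(\lambda)=F(f_\lambda)-\mathcal E(f_P)$. For $z=(x,y)$ and $t=f_\lambda(x)$ define
$$\xi(z)=yV'(yt),\qquad b_z(u)=V(y(t+u))-V(yt)-\xi(z)u,\qquad d_x(u)=\mathbf E[b_z(u)|x].$$
For a function $g$ we write $b(g)=b_z(g(x))$, $d(g)=d_x(g(x))$ and $\zeta(g)=(P_m-P)(\xi g)$. Both $b_z$ and $d_x$ are nonnegative, convex and 1-Lipschitz, and have Lipschitz derivatives. Hence
$$b_z(u)\lesssim u^2,\qquad |b_z'|\lesssim\sqrt{b_z},\qquad |d_x'|\lesssim\sqrt{d_x}.\tag{2.4}$$

**Lemma 2.** *For all $\Delta,g\in\mathcal H_K$ we have $F(f_\lambda+g)-F(f_\lambda)=Pb(g)+\lambda\|g\|^2$ and*
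$$F_{\mathbf z}(f_\lambda+\Delta+g)-F_{\mathbf z}(f_\lambda+\Delta)=\zeta(g)+P_m[b(\Delta+g)-b(\Delta)]+2\lambda\langle\Delta,g\rangle+\lambda\|g\|^2.\tag{2.5}$$
*Let $\varepsilon>0$. If (2.5) is positive for every $g$ with $Pb(g)+\lambda\|g\|^2=\varepsilon$, then*
$$\mathcal E(f_{\mathbf z}-\Delta)-\mathcal E(f_P)\le\mathcal D(\lambda)+\varepsilon.$$

*Proof.* The identities follow from the first-order condition $P(\xi g)+2\lambda\langle f_\lambda,g\rangle=0$. By convexity, (2.5) is nonpositive on the segment from $0$ to $f_{\mathbf z}-f_\lambda-\Delta$. So $Pb(g)+\lambda\|g\|^2$ stays below $\varepsilon$ on that segment. □

The correction term $\Delta$ will describe how $f_{\mathbf z}$ fits the noise at fine scales. It may contribute much more than $\varepsilon$ to the generalization error, but its values are too small to matter for classification.

### 2.3 Main Results

Let $B_R=\{f\in\mathcal H_K:\|f\|\le R\}$, and let $\mathcal N(\cdot,u)$ be the covering number in the uniform norm. The following assumptions are those of [7], with $s<2$. This range includes all Sobolev kernels and all $C^\infty$ kernels.

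**Assumption 2.1.** *For some $0<s<2$ and $C_s>0$,*
$$\log\mathcal N(B_1,u)\le C_su^{-s}\qquad\text{for all }u>0.\tag{2.6}$$

**Assumption 2.2.** *For some $0<r\le1$ and $C_r>0$,*
$$\mathcal D(\lambda)\le C_r\lambda^r\qquad\text{for all }\lambda>0.\tag{2.7}$$

We begin with a special case.

**Theorem 1.** *Suppose that (2.3), (2.6) and (2.7) hold with $r=1$ and $s\le1$. Let $0<\delta<1$.*

*(i) If $p>0$ and $\lambda=m^{-\frac{\tau+1}{\tau+2}}$, then with confidence $1-\delta$,*
$$\mathcal R(\operatorname{sgn}f_{\mathbf z})-\mathcal R(f_c)\lesssim\log^8(2m/\delta)\,m^{-\frac{\tau+1}{\tau+2}}.$$

*(ii) If $p=0$ and $\lambda=m^{-\frac{\tau+2}{\tau+2+s}}$, then with confidence $1-\delta$,*
$$\mathcal R(\operatorname{sgn}f_{\mathbf z})-\mathcal R(f_c)\lesssim\log^8(2m/\delta)\,m^{-\frac{\tau+1}{\tau+2+s}}.$$

For DWD with a $C^\infty$ kernel, [7, Theorem 1] gives an index below $1/4$. Part (i) gives $1/2$ with no noise condition, and $1$ when $\tau=\infty$.

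For the general case put
$$\omega=\min\Big\{\frac1{q+2},\frac{1-r}2\Big\},\qquad \beta_0=\begin{cases}\frac1{\tau+1},&p>0,\\ \frac s{\tau+2},&p=0,\end{cases}\qquad \beta=\max\Big\{\beta_0,\ \frac{s+\tau\omega}{\tau+2},\ \frac{s-1}2\Big\},$$
$$\alpha=\min\Big\{\frac2{1+r},\ \frac2{2r(1+\beta)+s(1-r)}\Big\},\qquad \vartheta=\begin{cases}r\alpha,&p>0,\\ \frac{\tau+1}{\tau+2}\,r\alpha,&p=0.\end{cases}\tag{2.8}$$

**Theorem 2.** *Suppose that (2.3), (2.6) and (2.7) hold, and take $\lambda=m^{-\alpha}$. For every $0<\delta<1$, with confidence $1-\delta$,*
$$\mathcal R(\operatorname{sgn}f_{\mathbf z})-\mathcal R(f_c)\lesssim\log^8(2m/\delta)\,m^{-\vartheta}.$$

**Theorem 3.** *Fix $p,q,r,s,\tau$. There are positive constants $\kappa,C_s,C_r,C_\tau,c$ with the following property. For every large $m$ there are $K$ and $P$ satisfying (2.3), (2.6) and (2.7) for which the event*
$$\inf_{\lambda>0}\big\{\mathcal R(\operatorname{sgn}f_{\mathbf z})-\mathcal R(f_c)\big\}\ge c(\log m)^{-11}m^{-\vartheta}$$
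*has probability at least $c$ if $\alpha$ equals the second entry of the minimum in (2.8), and at least $cm^{-q-1}$ otherwise.*

*In the former case, if also $\beta=\beta_0$, every learning method has worst-case expected excess misclassification error at least $cm^{-\vartheta}$.*

Taking $\delta=m^{-q-2}$ shows that $\vartheta$ cannot be increased in Theorem 2. This remains true if any power of $\log(2m/\delta)$ is allowed and $\lambda$ is chosen from the data. The rates of Theorem 1 are minimax optimal up to logarithms.

We compare Theorem 2 with earlier bounds, omitting the common factor $\frac{\tau+1}{\tau+2}$ when $p=0$.

- The index in [7, Theorem 2] is at most $\min\{\frac r{1+r},\frac q{(2+s)(q+1)}\}$. Since $\beta\le1$, we have $r\alpha>\frac r{1+r}$ for $r<1$ and $r\alpha\ge\frac12$ for $r=1$. The improvement is therefore always strict. For DWD with $r=1/2$ and $s=1$, the index rises from at most $1/6$ to $2/5$ when $\tau=0$, and to $4/7$ when $\tau=\infty$.
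- For a clippable Lipschitz loss with the best possible variance bound, [14, Theorem 7.23] yields (2.8) with $\beta$ replaced by $s/2$. Our index for $p=0$ is strictly larger whenever $\tau>0$ and $r+s>1$, because then $\omega<s/2$.
- For the hinge loss the same theorem yields (2.8) with $\beta$ replaced by $\frac s2+\frac{2-s}{2(\tau+1)}$. Our index for $p>0$ is strictly larger in the same range.

## 3 Error Analysis

In Sections 3.1 and 3.2 we fix $\lambda=m^{-\alpha}$ and $\varepsilon\in[\lambda^r,1]$, and set
$$R=\sqrt{\varepsilon/\lambda},\quad h=c_0\varepsilon^{\frac1{\tau+2}},\quad \Gamma=R+R^s\varepsilon^{-\beta},\quad L=3\log\frac{2m}\delta,\quad \iota=L^2\sqrt{\frac\Gamma{m\varepsilon}}.$$
We choose the constant $c_0\le\min\{1,c_1C_\tau/2\}$ so that $c_0\le t_0/2$ if $p>0$, and so that $V''(u)/V''(u')\in[\frac34,\frac54]$ whenever $u,u'>t_0$ and $|u-u'|\le c_0$.

We assume that $\iota$ is below a sufficiently small constant; the final choice of $\varepsilon$ will ensure this. An event is called *likely* if its complement has probability $\lesssim\delta/m$. The inequalities of Bernstein, McDiarmid and Dudley used below can be found in [4].

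Let
$$\mathcal G=\{g\in\mathcal H_K:Pb(g)+\lambda\|g\|^2\le\varepsilon\}\subset B_R.$$
By (2.6), $\mathcal G$ contains a $u$-net of logarithmic cardinality $\lesssim(R/u)^s$ for every $u>0$. Checking the two endpoints shows that
$$u\lesssim\Gamma(u/R)^s\qquad\text{for }\sqrt\varepsilon\lesssim u\lesssim R.\tag{3.1}$$
We also use the elementary inequality
$$(g-g')^2\le2\min\{g^2,u^2\}+2\min\{g'^2,u^2\}\qquad\text{if }|g-g'|\le u.\tag{3.2}$$

With $t=f_\lambda(x)$, define
$$T=1+|t|,\qquad \bar\eta=P(y=\operatorname{sgn}t\,|\,x),\qquad v=\mathbf E[\xi^2|x],\qquad v_0=\bar\eta\,T^{-q-1},$$
$$A=\{x:f_c(x)t\ge t_0+h\},\qquad \chi(z)=1_A(x)V''(yt),\qquad w=\mathbf E[\chi|x].$$
On $A$ we have $\bar\eta\ge1/2$ and $w\asymp v_0/T$. Outside $A$, Lemma 1 shows that either $c_1a\le h$ or $e_x(t)\gtrsim h^2$. Together with (2.3) and (2.7) this gives
$$P_X(A^c)\lesssim\varepsilon/h^2.\tag{3.3}$$
By convexity and the choice of $c_0$,
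$$b_z(u)\gtrsim\chi\min\{u^2,h|u|\},\qquad d_x(u)\gtrsim w\min\{u^2,h|u|\}.\tag{3.4}$$

### 3.1 Sample Error

The next lemma, proved in the Appendix, gives a variance bound that depends on the scale. Put $M(\theta)=\max\{8,4\kappa\sqrt{C_r}\}(1+\theta)^\omega$.

**Lemma 3.** *(i) For all $\theta>0$, $\int_{\{T>M(\theta)\}}v_0\lesssim M(\theta)/\theta$.*

*(ii) On $A$, $v\lesssim v_0+e_x(t)/h$.*

*(iii) For $g\in\mathcal G$ and $h\le u\lesssim R$, $\int v\min\{g^2,u^2\}\lesssim\varepsilon\Gamma(u/R)^s$.*

**Lemma 4.** *Let $\sqrt\varepsilon\lesssim u_0\le1$. Let $\mathcal F\ni0$ be a fixed set of functions with norms $\lesssim R$ and $\log|\mathcal F|\lesssim(R/u_0)^s$. Let $Z_1,\dots,Z_m$ be independent processes on $\mathcal F$ with $Z_i(0)=0$. Suppose that*
$$|Z_i(g)-Z_i(g')|\lesssim u,\qquad \mathbf E(Z_i(g)-Z_i(g'))^2\lesssim\varepsilon\Gamma(u/R)^s$$
*whenever $\|g-g'\|_\infty\le u$ and $u_0\le u\lesssim R$. Then it is likely that*
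$$\max_{g\in\mathcal F}\Big|\frac1m\sum_{i}(Z_i(g)-\mathbf EZ_i(g))\Big|\lesssim\iota\varepsilon.$$

*Proof.* Chain from $\mathcal F$ to $\{0\}$ through nets of $\mathcal F$ of radii $u=2^ju_0$. There are $O(L)$ levels, and the links at level $u$ have logarithmic cardinality $\lesssim(R/u)^s$. By Bernstein's inequality, with probability at least $1-2e^{-L}$ every link at this level contributes
$$\lesssim\sqrt{\frac{L\varepsilon\Gamma}m}+\frac{Lu(R/u)^s}m\lesssim\frac{\iota\varepsilon}L,$$
where we used (3.1). Now sum over the levels. □

**Proposition 1.** *It is likely that $|(P_m-P)b(g)|\le\varepsilon/2$ and $|(P_m-P)d(g)|\le\varepsilon/2$ for all $g\in\mathcal G$.*

*Proof.* If $g,g'\in\mathcal G$ and $\|g-g'\|_\infty\le u$, then $P(b(g)-b(g'))^2\le uP(b(g)+b(g'))\le2u\varepsilon$. By (3.1), Lemma 4 applies to a net of $\mathcal G$ of radius $u_0=c\sqrt\varepsilon$, where $c\le1$ is a constant.

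For $g\in\mathcal G$ and a nearest net point $g'$, (2.4) gives $|b(g)-b(g')|\lesssim u_0\sqrt{b(g')}+u_0^2$. The mean of this quantity is $\lesssim c\varepsilon$ under both $P$ and $P_m$. Take $c$ small and then $\iota$ small. The proof for $d$ is the same. □

### 3.2 Strong Bound by Correction

We take for $\Delta$ one Newton step from $f_\lambda$, restricted to a subspace of uniformly small functions. One-step Newton approximation is a classical device; see [2] for logistic regression. The subspace comes from the next lemma, which is proved in the Appendix. Its first bound uses the volume argument for greedy algorithms of Li and Siegel [9].

**Lemma 5.** *For every integer $k\ge1$ and every integrable $\nu\ge0$, there is a closed subspace of $\mathcal H_K$ of codimension at most $2k$ on which*
$$\|g\|_\infty^2\lesssim k^{1-2/s}\|g\|^2,\qquad \int\nu g^2\lesssim k^{-2/s}\|g\|^2\int\nu.$$

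Equip $\mathcal H_K$ with the equivalent inner product
$$[f,g]=\int wfg+2\lambda\langle f,g\rangle .$$
Let $n=\lceil(R/h)^s\rceil$. For $k\in\{n,2n,4n,\dots\}$ put $\theta_k=k^{-2/s}/\lambda$, $M_k=M(\theta_k)$ and
$$\nu_k=M_k^{-1}v_01_{\{T>M_k\}}+e_x(t)/h+1_{A^c}+1/\theta_k.$$
Then $\theta_k\le\theta_n\asymp h^2/\varepsilon$ and $nM_n\lesssim\Gamma$. Lemma 3(i), (ii) and (3.3) give
$$v\lesssim M_k(w+\nu_k),\qquad \int\nu_k\lesssim1/\theta_k.\tag{3.5}$$

Let $H_k$ be the intersection of the subspaces that Lemma 5 provides for $(n,\nu_n),(2n,\nu_{2n}),\dots,(k,\nu_k)$. Its codimension is at most $4k$. For $g\in H_k$ we have $\int\nu_kg^2\lesssim\lambda\|g\|^2$, and so
$$\|g\|_\infty^2\lesssim k\theta_k[g,g],\qquad \int vg^2\lesssim M_k[g,g],\qquad \int wg^2\lesssim\min\{1,\theta_k\}[g,g].\tag{3.6}$$

Define $\Delta\in H_n$ by
$$[\Delta,g]=-\zeta(g)\qquad\text{for all }g\in H_n.\tag{3.7}$$
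If $G$ is the reproducing kernel of $(H_n,[\cdot,\cdot])$ and $G_x=G(x,\cdot)$, then
$$\Delta=\frac1m\sum_{j=1}^mD_j,\qquad D_j(x)=P(\xi G_x)-\xi(z_j)G(x,x_j).$$
The function $\Delta_i=\Delta-D_i/m$ is independent of $z_i$.

**Lemma 6.** *There is a deterministic function $\bar\Delta\ge0$ with $\|\bar\Delta\|_\infty\lesssim\iota h$ and $\int w\bar\Delta^4\lesssim\iota^4\varepsilon$ for which the following events are likely.*

*(a) $|\Delta(x_i)|\le\bar\Delta(x_i)$ for all $i$.*

*(b) $P_m(\chi\bar\Delta^4+1_{A^c}\bar\Delta^2)\lesssim\iota^2\varepsilon$.*

*(c) The set $\Omega$ where $|\Delta|$ or some $|\Delta_i|$ exceeds $\bar\Delta$ has $P_X(\Omega)\le\delta m^{-2}$.*

*On the event (c), $\int_\Omega w(|\Delta|+|\Delta_i|)|g|\lesssim\iota\varepsilon$ for all $i$ and all $g\in\mathcal G$.*

*Proof.* Let $G_k$ be the reproducing kernel of the $[\cdot,\cdot]$-orthogonal complement of $H_{2k}$ in $H_k$, a space of dimension at most $8k$. Since $k\theta_k\to0$, we have $\bigcap_kH_k=\{0\}$ and $G=\sum_kG_k$. By (3.6),
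$$G_k(x,x)\lesssim k\theta_k,\qquad \int wG_k(x,x)\lesssim k\min\{1,\theta_k\}.$$
Put $S(x)=\sum_k\sqrt{M_kG_k(x,x)/m}$. Then (3.6) and the triangle inequality give
$$|G(x,x')|\le mS(x)S(x'),\qquad \int vG_x^2\lesssim mS(x)^2.$$
Summing a geometric series, we get $\|S\|_\infty\lesssim\sqrt{M_nn\theta_n/m}\lesssim\iota h/L^2$.

Next, by Minkowski's inequality,
$$\Big(\int wS^4\Big)^{1/4}\lesssim\sum_k\Big(\frac{Q_k}{m^2}\Big)^{1/4},\qquad Q_k=M_k^2k^2\theta_k\min\{1,\theta_k\}.$$
For the $O(L)$ indices with $\theta_k\ge1$ we have $Q_k\asymp\lambda^{-s}\theta_k^{2\omega+1-s}\lesssim\max\{\lambda^{-s},Q_n\}$. For the others, $Q_k\asymp\lambda^{-s}\theta_k^{2-s}$ decays geometrically. Moreover $\lambda^{-s}\le\Gamma^2/\varepsilon$ because $\beta\ge(s-1)/2$, and $Q_n\lesssim\Gamma^2/\varepsilon$. Hence $\int w(LS)^4\lesssim\iota^4\varepsilon$.

We take $\bar\Delta=CLS$ with a large constant $C$. The variables $D_j(x)$ are centered, have variance $\lesssim mS(x)^2$, and satisfy
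$$|D_j(x)|\lesssim mS(x)S(x_j)+\sqrt m\,S(x)\lesssim mS(x),\qquad [D_j,D_j]\lesssim m.\tag{3.8}$$
So for each fixed $x$, Bernstein's inequality bounds $|\Delta(x)|$ by a multiple of $LS(x)$ with probability at least $1-2e^{-L}$. By (3.8) the same event bounds every $|\Delta_i(x)|$.

Claim (a) follows from the independence of $\Delta_i$ and $x_i$, (3.8) and a union bound. Claim (c) follows from Fubini's theorem and Markov's inequality. The variable in (b) is bounded and nonnegative, with mean $\lesssim\iota^2\varepsilon$ by (3.3). As $L/m\le\iota^2\varepsilon$, Bernstein's inequality gives (b). Finally, $|\Delta|+|\Delta_i|\lesssim m$, so the last integral is $\lesssim R/m\le\iota\varepsilon$. □

The next proposition says that $\Delta$ cancels the noise at scales below $h$.

**Proposition 2.** *It is likely that $\sup_{g\in\mathcal G}|\zeta(g)+[\Delta,g]|\lesssim\iota\varepsilon$.*

*Proof.* Call $\phi$ *tame* if $\|\phi\|\lesssim R$ and $\int v\phi^2\lesssim M_n\varepsilon$. Since $M_n\lesssim\Gamma(h/R)^s$, Lemma 4 with $u_0=h$ shows that $|\zeta|\lesssim\iota\varepsilon$ is likely on any fixed family of $e^{O(n)}$ tame functions. By (3.6), every $\phi\in H_n$ with $[\phi,\phi]\lesssim\varepsilon$ is tame.

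Write $g=g_0+g_1$, where $g_0$ lies in a fixed $h$-net of $\mathcal G$ and $\|g_1\|_\infty\le h$.

*Step 1: the net.* By Lemma 3(iii), (3.2) and Lemma 4, it is likely that $|\zeta(g_0)|\lesssim\iota\varepsilon$ for all $g_0$. Let $\pi_h$ be the projection onto $[-h,h]$. Then
$$[\Delta,g_0]=\int w\Delta(g_0-\pi_hg_0)+\Big\{\int w\Delta\,\pi_hg_0+2\lambda\langle\Delta,g_0\rangle\Big\}.$$
By (3.4), $\int w|g_0-\pi_hg_0|\lesssim\varepsilon/h$, so Lemma 6 bounds the first term by a multiple of $\iota\varepsilon$.

The term in braces is the value at $\Delta$ of a deterministic linear functional on $(H_n,[\cdot,\cdot])$. By (3.4) its norm is $\lesssim\sqrt\varepsilon$. So the term equals $[\Delta,\phi]=-\zeta(\phi)$ for a tame $\phi$ determined by $g_0$. There are $e^{O(n)}$ such functions.

*Step 2: the remainder.* By (3.2) and (3.4), $g_1$ belongs to $\mathcal V=\{\phi:\|\phi\|_\infty\le h,\ [\phi,\phi]\le C\varepsilon\}$. The elements of $\mathcal V$ are tame by (3.5). Let $\Pi$ be the $[\cdot,\cdot]$-orthogonal projection onto $H_n$. By (3.7),
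$$\zeta(g_1)+[\Delta,g_1]=\zeta(g_1-\Pi g_1).$$
The set $(I-\Pi)\mathcal V$ is bounded, convex and symmetric, and has dimension at most $4n$. It has a $\frac12$-net in its own Minkowski norm with at most $5^{4n}$ points, and the supremum of $|\zeta|$ over the set is at most twice the maximum over this net. Each net point is a difference $\phi-\Pi\phi$ of two tame functions. This proves the claim. □

We also have to compare the empirical and expected second derivatives. We use the decoupling inequality of de la Peña and Montgomery-Smith [6, Theorem 1]. If $\mathbf z'$ is an independent copy of $\mathbf z$ and $U$ is a measurable map into a separable Banach space, then for an absolute constant $C$ and all $u>0$,
$$\operatorname{Prob}\Big\{\Big\|\sum_{i\ne j}U(z_i,z_j)\Big\|\ge u\Big\}\le C\operatorname{Prob}\Big\{C\Big\|\sum_{i\ne j}U(z_i,z_j')\Big\|\ge u\Big\}.\tag{3.9}$$

**Proposition 3.** *It is likely that $\sup_{g\in\mathcal G}|(P_m-P)(\chi\Delta g)|\lesssim\iota\varepsilon$.*

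*Proof.* The quantity is $\frac1m\sum_i\{\chi(z_i)\Delta(x_i)g(x_i)-\int w\Delta g\}$. In the $i$th summand write $\Delta=D_i/m+\Delta_i$.

*Step 1: the diagonal part.* If $|\sigma|\lesssim\iota h$, then $|\sigma u|\lesssim\iota\min\{u^2,h|u|\}+\sigma^2/\iota$. Apply this with $\sigma=D_i/m$. By (3.8), $|D_i(x_i)|/m\lesssim S(x_i)^2+1/m$ and $\int w(D_i/m)^2\lesssim1/m$. By (3.4), Proposition 1 and Lemma 6(b), the diagonal part is therefore
$$\lesssim\iota(P_m+P)b(g)+\iota^{-1}\big(P_m(\chi S^4)+1/m\big)\lesssim\iota\varepsilon.$$

*Step 2: decoupling.* The rest is a sum over $i\ne j$ of linear functionals of $g$. Apply (3.9) in the dual of $\mathcal H_K$ with the norm $\sup_{\mathcal G}|\cdot|$. We may then assume that the $\Delta_i$ are computed from $\mathbf z'$.

Fix $\mathbf z'$ in the event of Lemma 6(c). It is likely that no $x_i$ lies in $\Omega$. At a cost $\lesssim\iota\varepsilon$ it remains to bound the centered average of
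$$Z_i(g)=\chi(z_i)\,(1_{\Omega^c}\Delta_i\,g)(x_i).$$

Let $g,g'\in\mathcal G$ and $\|g-g'\|_\infty\le u$. The second moment of $Z_i(g-g')$ is $\lesssim\int w\bar\Delta^2(g-g')^2$. By (3.2) and (3.4), $\int w(g-g')^2\lesssim\varepsilon\max\{1,u/h\}$. For $u\ge h$ the second moment is thus $\lesssim hu\varepsilon$. For $u\le h$ it is
$$\lesssim u\Big(\int w\bar\Delta^4\Big)^{1/2}\Big(\int w(g-g')^2\Big)^{1/2}\lesssim u\varepsilon .$$
By (3.1), Lemma 4 gives the required bound on a $\sqrt\varepsilon$-net of $\mathcal G$.

*Step 3: fine scales.* The remainders lie in $\{\phi\in B_{2R}:\|\phi\|_\infty\le\sqrt\varepsilon\}$. By symmetrization and Dudley's inequality, the expected supremum of the centered average over this set is
$$\lesssim\Big(\frac1m\int w\bar\Delta^2\Big)^{1/2}\int_0^{\sqrt\varepsilon}(R/u)^{s/2}\,du\lesssim\sqrt{\frac{\varepsilon R^s\varepsilon^{(1-s)/2}}m}\le\iota\varepsilon,$$
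since $\int w\bar\Delta^2\lesssim\sqrt\varepsilon$. McDiarmid's inequality adds a deviation $\lesssim\sqrt{L\varepsilon/m}\le\iota\varepsilon$. □

The last ingredient is a pointwise inequality, proved in the Appendix.

**Lemma 7.** *If $|\sigma|\lesssim\iota h$, then for all $z$ and $u$,*
$$b_z(\sigma+u)-b_z(\sigma)\ge\tfrac12b_z(u)+\chi\sigma u-C\big(\iota\,d_x(u)+\chi\sigma^4+1_{A^c}\sigma^2\big).$$

**Proof of Theorem 2.** Write $\varepsilon=B\lambda^r$ with $B\ge1$. For $B=1$, (2.8) gives $\Gamma/(m\varepsilon)\le2$. Since $s/2-\beta\le1/2$, in general $\Gamma/(m\varepsilon)\le2B^{-1/2}$. Hence $B=CL^8$ with a large constant $C$ makes $\iota$ as small as required.

The theorem is trivial if $\varepsilon>1$ or if $m$ is below a constant. Otherwise the likely events above hold together with confidence $1-\delta$, and we work on their intersection.

Let $Pb(g)+\lambda\|g\|^2=\varepsilon$. By Lemmas 6 and 7 and Propositions 1–3, the quantity (2.5) is at least
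$$\tfrac12P_mb(g)+\lambda\|g\|^2+\zeta(g)+[\Delta,g]+(P_m-P)(\chi\Delta g)-C\iota\varepsilon\ \ge\ \tfrac14\varepsilon-C'\iota\varepsilon>0.$$
By Lemma 2, the function $f=f_{\mathbf z}-\Delta$ satisfies $\int e_x(f(x))\lesssim\varepsilon$.

Suppose that $x\notin\Omega$ and $\operatorname{sgn}f_{\mathbf z}(x)\ne f_c(x)$. Then $f_c(x)f(x)\le h$. If $p>0$, Lemma 1 gives $e_x(f(x))\ge a(x)t_0/4$, so the excess misclassification error is $\lesssim\varepsilon+m^{-2}\lesssim\varepsilon$.

If $p=0$, Lemma 1 shows that either $c_1a(x)\le h$ or $e_x(f(x))\ge a(x)h/2$. The first alternative holds on a set of measure $\lesssim\varepsilon/h^2$. So the excess error is $\lesssim\varepsilon/h\asymp\varepsilon^{(\tau+1)/(\tau+2)}$. □

**Proof of Theorem 1.** If $r=1$ and $s\le1$, then $\omega=0$, $\beta=\beta_0$ and $\alpha=1/(1+\beta_0)$. Apply Theorem 2. □

### 3.3 Lower Bounds

**Proof of Theorem 3.** In this proof we reset the notation to
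$$\lambda_0=m^{-\alpha},\quad \varepsilon=\lambda_0^r,\quad R=\sqrt{\varepsilon/\lambda_0},\quad h=\varepsilon^{\frac1{\tau+2}},\quad \rho=1/\log m.$$
Let $h_*=1$ if $p>0$ and $h_*=h$ if $p=0$. Then
$$m^{-\vartheta}=\varepsilon/h_*,\qquad m\varepsilon=\max\{R,\ R^s\varepsilon^{-\beta}\}.$$
A bar denotes an average over $j=1,\dots,N$.

*Conventions.* We define $P$ and $\mathcal H_K$ on finite sets and extend functions to $X$ by continuous bumps of height one with disjoint supports. Pieces on disjoint sets are combined by an orthogonal sum, under which (1.1) splits and the regularization errors add. Unused mass is placed on a separate point with $\eta=2/3$ and $K=1$.

Three facts will verify the assumptions.

- Condition (2.3) holds because in each piece either $a\ge1/3$, or $\tau<\infty$ and $a$ takes a single smaller value on a set of mass $\lesssim a^\tau$.
- A piece with $\mathcal E(0)-\mathcal E(f_P)\lesssim\lambda_1^r$ and $\|f_P\|^2\lesssim\lambda_1^{r-1}$ for some $\lambda_1$ has $\mathcal D(\lambda)\lesssim\min\{\lambda_1^r,\lambda\lambda_1^{r-1}\}\le\lambda^r$.
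- Each unit ball below is described by a bounded number of bounded scalars and a vector in $\mathbb R^N$ of Euclidean norm $\lesssim N^{1/2-1/s}$. This implies (2.6). Indeed, rounding the vector toward zero on the grid $u\mathbb Z^N$ gives $u$ times an integer vector of $\ell_1$ norm at most $J\asymp N^{1-2/s}u^{-2}$. The logarithm of the number of these vectors is $\lesssim\min\{J,N\}\log(2+J/N+N/J)\lesssim J^{s/2}N^{1-s/2}\asymp u^{-s}$.

Let $n_x^\pm$ be the number of sample points equal to $(x,\pm1)$, and put $\widehat\Phi_x(t)=(n_x^+V(t)+n_x^-V(-t))/m$.

**Case 1: $m\varepsilon=R>R^s\varepsilon^{-\beta}$.** Here $r<1$ and $R\to\infty$. Take a point $x$ of mass $1/m$ with $1-\eta=R^{-q-1}/3$, and a point $x'$ of mass $\rho\varepsilon/h_*^2$ with $2\eta-1=h_*/3$. Then $f_P(x)\asymp R$ and $f_P(x')\asymp h_*$. Let the space be spanned by $f_P$, with $\|f_P\|=R$.

With probability $\gtrsim R^{-q-1}\ge m^{-q-1}$, the point $x$ is observed exactly once, with label $-1$. Conditionally on this, $h_*|n_{x'}^+-n_{x'}^-|$ has expectation $\lesssim\rho R+\sqrt{\rho R}=o(R)$. So $\sum_iy_if_P(x_i)<0$ on this piece with conditional probability tending to one. Then $f_{\mathbf z}$ is a negative multiple of $f_P$ there for every $\lambda$, and the error at $x'$ is $\gtrsim\rho\varepsilon/h_*$.

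In the remaining cases $m\varepsilon=R^s\varepsilon^{-\beta}$.

**Case 2: $\beta=\beta_0$.** Let $a_*=\varepsilon^{1/(\tau+1)}$ if $p>0$ and $a_*=h$ if $p=0$. Take $N=\lceil(R/h_*)^s\rceil$ points $x^j$ of equal mass and total mass $\mu=\varepsilon/(3a_*h_*)$. Let $2\eta(x^j)-1=\pm a_*/3$ and $\|f\|^2=(R/h_*)^2\,\overline{f(x^j)^2}$.

Changing one sign changes the law of the sample by a Kullback–Leibler divergence $\lesssim m\mu a_*^2/N\lesssim1$. Under uniformly random signs, any method therefore gets each sign wrong with probability $\gtrsim1$ (this is Assouad's argument). For some choice of signs its expected error on the piece is $\gtrsim\mu a_*\asymp\varepsilon/h_*$, which proves the last assertion of the theorem.

The error on the piece never exceeds $\mu a_*$, so it is $\gtrsim\varepsilon/h_*$ with probability $\gtrsim1$. For (1.1) this event does not depend on $\lambda$, because $\operatorname{sgn}f_{\mathbf z}(x^j)=\operatorname{sgn}(n^+_{x^j}-n^-_{x^j})$.

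**Preparation for $\beta>\beta_0$.** Now $m\varepsilon$ grows like a power of $m$, and so will all expected counts. With probability tending to one, every count $n_x^\pm$ is within $C\sqrt{\mathbf En_x^\pm\log m}$ of its mean. We work on this event. We use two pieces, one for large $\lambda$ and one for small $\lambda$.

*Large $\lambda$.* Let $\lambda_1=\rho^{11}\lambda_0$ and $\mu=\lambda_1^r/h_*^2$. Take two points with masses $3\mu$ and $\mu$, and with $2\eta-1$ equal to $h_*/3$ and $-h_*/3$. Let the kernel matrix be $h_*^2\lambda_1^{1-r}\begin{pmatrix}2&1\\1&2\end{pmatrix}$.

Let $\lambda\ge\rho^{10}\lambda_0$. On this piece, the bound $2\lambda\|f_{\mathbf z}\|\le\|\frac1m\sum_iy_iK(x_i,\cdot)\|$ gives $\|f_{\mathbf z}\|_\infty\lesssim h_*\lambda_1/\lambda\le\rho h_*$. Thus $\psi(\pm f_{\mathbf z})=1+o(h_*)$. At the second point, the identity $2\lambda f_{\mathbf z}=\frac1m\sum_iy_i\psi(y_if_{\mathbf z}(x_i))K(x_i,\cdot)$ gives the value
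$$h_*^2\lambda_1^{1-r}\,\tfrac13\mu h_*\,(3-2+o(1))>0.$$
This point is misclassified, and the error is $\gtrsim\rho^{11}\varepsilon/h_*$.

*Small $\lambda$.* From now on $\lambda\le\rho^{10}\lambda_0$, and all estimates are uniform in such $\lambda$. The second piece contains a point $x^0$ of mass $1/10$ with $\eta=2/3$. It also contains two *probes* $x^\pm$, each of mass $\rho^3\varepsilon/h_*^2$ with $2\eta-1=h_*/3$. Functions are parametrized by $\theta_0,\dots,\theta_N$, with
$$f(x^0)=\theta_0f_P(x^0),\qquad f(x^\pm)=(\theta_0\pm\bar\theta/\rho)f_P(x^\pm),\qquad \|f\|^2=\theta_0^2+\rho^{-8}R^2\,\overline{\theta^2}.$$
The other points of the piece are given in Cases 3 and 4.

Let $\theta$ denote the parameters of $f_{\mathbf z}$. The inequality $F_{\mathbf z}(f_{\mathbf z})\le1$ and the counts at $x^0$ give $|\theta_0|\lesssim1$. A misclassified probe costs $\gtrsim\rho^3\varepsilon/h_*$, so we may assume that both probes are classified correctly. Then $|\bar\theta|\lesssim\rho$ and $|f_{\mathbf z}(x^\pm)|\lesssim h_*$. Consequently $|\widehat\Phi'_{x^\pm}(f_{\mathbf z}(x^\pm))|\lesssim\rho^3\varepsilon/h_*$.

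The penalty and the probes together contribute $O(\varepsilon)$ to $\partial F_{\mathbf z}/\partial\theta_0$. To $\partial F_{\mathbf z}/\partial\theta_j$, $j\ge1$, they contribute
$$\frac\varepsilon N\big(\gamma\theta_j+O(\rho^2)\big),\qquad \gamma=2\rho^{-8}\lambda/\lambda_0\le2\rho^2.\tag{3.10}$$

**Case 3: $\beta=(s-1)/2>\beta_0$.** This example uses the incidental parameter bias of Neyman and Scott [12]. Let $N=\lceil(R/\sqrt\varepsilon)^s\rceil$ and $t^*=f_P(x^0)$, so that $\psi(t^*)=1/2$. Add points $x^1,\dots,x^N$ of mass $1/(10N)$ with $\eta=2/3$, and let
$$f(x^j)=\theta_0t^*+\sqrt\varepsilon\,\theta_j.$$
Then $\|f_P\|=1$ on this piece. We have $k:=m/(10N)\asymp\varepsilon^{-1/2}$. Since $s>1$, the ratio $N/k$ grows like a power of $m$, so $\sqrt{(\log m)/m}=o(1/k)$.

Put $u_j=f_{\mathbf z}(x^j)$ for $0\le j\le N$. Then $\bar u-u_0=o(1/k)$. By (3.10), the first-order condition in $\theta_j$ is
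$$N\widehat\Phi_{x^j}'(u_j)+\gamma(u_j-u_0)=o(1/k).\tag{3.11}$$
Averaging gives $\sum_{j\ge1}\widehat\Phi'_{x^j}(u_j)=o(1/k)$. The first-order condition in $\theta_0$ then gives $\widehat\Phi'_{x^0}(u_0)=o(1/k)$. Hence both $u_0$ and $\bar u$ equal $t^*+o(1/k)$.

The left side of (3.11) is increasing in $u_j$, has slope $\gtrsim1$ near $t^*$, and is $O(\sqrt{(\log m)/k})$ at $t^*$. So $u_j=t^*+O(\sqrt{(\log m)/k})$. Write $n_j^\pm$ for the counts at $x^j$. Then $N\widehat\Phi'_{x^j}(u_j)=(n_j^--n_j^+\psi(u_j))/(10k)$. Since $\gamma\log m\to0$, (3.11) yields
$$\log\psi(u_j)=\log(n_j^-/n_j^+)+30\gamma(u_j-u_0)+o(1/k).$$
The function $\log\psi$ is convex on $(t_0,\infty)$. By Jensen's inequality,
$$\overline{\log(n^-/n^+)}\ge-\log2+o(1/k).\tag{3.12}$$

On the other hand, write $n_j^\pm=k^\pm(1+\delta_j^\pm)$ with $k^-=k/3$ and $k^+=2k/3$. By Chebyshev's inequality, with probability tending to one, $\overline{\delta^\pm}=o(1/k)$ and $\overline{(\delta^\pm)^2}=(1+o(1))/k^\pm$. Expanding the logarithm to second order gives
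$$\overline{\log(n^-/n^+)}=-\log2-\frac3{4k}+o(1/k).$$
This contradicts (3.12). Hence a probe is misclassified for every small $\lambda$.

**Case 4: $\beta=(s+\tau\omega)/(\tau+2)>\beta_0$.** Let
$$N=\lceil(R/h)^s\rceil,\qquad M=(h^2/\varepsilon)^\omega,\qquad u=h/\rho^4.$$
Then $m\varepsilon\asymp MN$ and $M\le R$. Both $N$ and $M/u$ grow at least like powers of $m$. For $j=1,\dots,N$ add two points:

- $x^j$, of mass $M^{q+2}\varepsilon/(Nu^2)\le\rho^8/N$, with $1-\eta=M^{-q-1}/3$ and $t^*:=f_P(x^j)\asymp M$;
- $\tilde x^j$, of mass $\rho^5\varepsilon/(Nh^2)$, with $2\eta-1=h/3$ and $\tilde t:=f_P(\tilde x^j)$, so that $\tilde t-t_0\asymp h$.

Add a parameter $\theta'$, which contributes $\theta'^2$ to $\|f\|^2$, and set
$$f(x^j)=\theta'+(-1)^ju\theta_j,\qquad f(\tilde x^j)=\theta_0\tilde t+u\theta_j.$$

To check (2.7) at $\lambda'\le1$, take $\theta_0=1$, $\theta_1=\dots=\theta_N=0$ and $\theta'=t^*\min\{1,\lambda'^{-\omega}/M\}$. The penalty is $\lesssim\lambda'^{1-2\omega}\le\lambda'^r$. The excess generalization error vanishes unless $\lambda'>\varepsilon/h^2$. In that case it is $\lesssim(\varepsilon/h^2)^{1-\omega(q+2)}\lambda'^{q\omega}\le\lambda'^{1-2\omega}$.

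*Step 1: the noise pushes many parameters down.* Call $j$ *good* if
$$(-1)^j\widehat\Phi'_{x^j}\big(t^*-(-1)^ju\big)\ge\frac\varepsilon{Nu}$$
and $n^+_{\tilde x^j}-n^-_{\tilde x^j}$ does not exceed its mean. Since $\mathbf En^-_{x^j}\asymp M^2/u^2$, the variable on the left has standard deviation $\asymp\varepsilon/(Nu)$. Its mean is $O(\varepsilon/(Nu))$.

The statistics involved concern disjoint sets of vanishing probability. By the multivariate central limit theorem, the events that $j$ is good have probabilities $\gtrsim1$ and are asymptotically pairwise independent. By Chebyshev's inequality, with probability tending to one there are $\gtrsim N$ good indices of each parity.

Take a good $j$ whose parity satisfies $(-1)^j(\theta'-t^*)\ge0$. Suppose that $\theta_j\ge-1$ and $f_{\mathbf z}(\tilde x^j)\ge0$. By convexity, $x^j$ contributes at least $\varepsilon/N$ to $\partial F_{\mathbf z}/\partial\theta_j$. The point $\tilde x^j$ contributes at least $-u(n^+_{\tilde x^j}-n^-_{\tilde x^j})/m\ge-\rho\varepsilon/N$. By (3.10) the derivative is positive, which is impossible. Therefore
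$$\theta_j<-1\quad\text{or}\quad f_{\mathbf z}(\tilde x^j)<0\qquad\text{for}\ \gtrsim N\ \text{indices }j.\tag{3.13}$$

If $p=0$ or $\tau=\infty$, then $\tilde t\lesssim h=o(u)$, so both alternatives misclassify $\tilde x^j$. The error is $\gtrsim\rho^5\varepsilon/h=\rho^5\varepsilon/h_*$, as required.

*Step 2: $p>0$ and $\tau<\infty$.* Now $u\to0$. Write $f_{\mathbf z}(\tilde x^j)=\tilde t+u\sigma_j$ and $\delta_0=|\theta_0-1|$. We bound from below the terms of $F_{\mathbf z}(f_{\mathbf z})-F_{\mathbf z}(f_P)\le0$ on this piece.

- The penalty, the probes and $x^0$ contribute at least $c\delta_0^2-C\varepsilon/\rho$.
- At $x^j$ we have $|\widehat\Phi'(t^*)|\lesssim\rho^{-1/2}\varepsilon/(Nu)$, and $\widehat\Phi''\asymp\varepsilon/(Nu^2)$ within distance $cM$ of $t^*$. So $x^j$ contributes at least $-C\varepsilon/(\rho N)$.
- At $\tilde x^j$ we have $|\widehat\Phi'(\tilde t)|\lesssim\rho^{-2}\varepsilon/(Nu)$, and $\widehat\Phi''\gtrsim\rho^{-3}\varepsilon/(Nu^2)$ on $[\tilde t,\tilde t+u]$. With $\varphi(\sigma)=\min\{\sigma_+^2,\sigma_+\}$, this point contributes at least $\frac\varepsilon N(c\rho^{-3}\varphi(\sigma_j)-C\rho^{-2}|\sigma_j|)$.

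We also have $\overline{|\sigma|}\le2\overline{\sigma_+}+|\bar\sigma|$, $|\bar\sigma|\lesssim\rho+\delta_0/u$ and $\rho^3/\varepsilon\ge u^{-2}$. Summing the contributions gives
$$(\delta_0/u)^2+\overline{\varphi(\sigma)}\le C\rho\big(\overline{\sigma_+}+\delta_0/u+\rho\big).$$
Since $\sigma_+\le2C\rho+\varphi(\sigma)/(2C\rho)$, it follows that $\overline{\sigma_+}+\delta_0/u\lesssim\rho$. Hence $\overline{|\theta|}\lesssim\rho$ and $\theta_0\to1$.

As $\tilde t\ge t_0>0$ and $u\to0$, both alternatives in (3.13) force $\theta_j<-1$. This contradicts $\overline{|\theta|}\lesssim\rho$. Hence a probe is misclassified for every small $\lambda$, and the proof is complete. □

## 4 Discussion

We have determined the exact power index of kernel based LUMs under the conditions of [7], for all $0\le p<\infty$, $0<q<\infty$, $0<r\le1$, $0<s<2$ and $0\le\tau\le\infty$. Each entry of $\beta$ has its own cause. The first is the difficulty of the classification problem itself. The second comes from rare wrong labels where $f_P$ is large and, for $p>0$, from the jump of $V''$ at $t_0$. The third is a second-order bias created by fitting noise.

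Some questions remain.

- The logarithmic factors are not optimized, and the choice of $\lambda$ uses the exponents in the assumptions.
- When $\alpha=2/(1+r)$ is the strictly smaller entry in (2.8), our lower bound concerns polynomially small $\delta$. A faster rate at a fixed confidence level is not excluded there.
- We have not treated $q=\infty$ or $s\ge2$. For $s\ge2$, the capacity independent analysis of [13] gives the index $r/(1+r)$ for the excess generalization error.

## Appendix

**Proof of Lemma 3.** (i) Write $M=M(\theta)$. If $\omega=1/(q+2)$, then $v_0\le M^{-q-1}\le M/\theta$ on $\{T>M\}$.

Otherwise $\omega=(1-r)/2$. Put $\lambda'=1/(1+\theta)$. By (2.7), $\|f_{\lambda''}\|_\infty\le M/4$ for all $\lambda''\ge\lambda'$. So $\{T>M\}$ is empty unless $\lambda<\lambda'$, which we now assume. Let $T>M$ and, by symmetry, $t>0$. The interval $[M/4,M/2]$ lies between $f_{\lambda'}(x)$ and $t$, and $\Phi_x''\gtrsim\bar\eta M^{-q-2}$ on it. By convexity,
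$$e_x(t)+e_x(f_{\lambda'}(x))\gtrsim\bar\eta M^{-q}\ge Mv_0.$$
Integrating gives $\int_{\{T>M\}}v_0\lesssim\lambda'^r/M\lesssim M/\theta$.

(ii) We have
$$v\le\mathbf E[|\xi|\,|\,x]=\bar\eta\psi(|t|)+1-\bar\eta.\tag{A.1}$$
Let $x\in A$ and, by symmetry, $t\ge h$. Then $e_x(t)\ge h\Phi_x'(t-h)=h(1-\bar\eta-\bar\eta\psi(t-h))$. Since $\bar\eta\psi(t-h)\lesssim v_0$, the claim follows.

(iii) Let $W_x(\sigma)=d_x(\sigma)+|\Phi_x'(t)\sigma|$, which is convex and vanishes at $0$. Put $W=W_x(g(x))$. Since $\Phi_x'(t)g=e_x(t+g)-e_x(t)-d(g)$, Lemma 2 and (2.7) give $\int W\lesssim\varepsilon$.

*The set $\{|t|\ge2\}$.* By (A.1), $v\lesssim v_0+|\Phi_x'(t)|$. Also $\Phi_x''\gtrsim v_0/T$ within distance $|t|/2$ of $t$, so $d(g)\gtrsim(v_0/T)\min\{g^2,T|g|\}$. Hence
$$v\min\{g^2,u^2\}\lesssim uW+\min\{(T+u)W,\ u^2v_0\}.$$
Split at $T=M(u^2/\varepsilon)$ and use (i). The integral over this set is $\lesssim\varepsilon(u+(u^2/\varepsilon)^\omega)$.

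*The set $\{|t|<2\}$.* Here we use $v\le1$. By symmetry let $\eta\ge1/2$. The oscillation of $\Phi_x$ on the interval $I$ between $t$ and $t+g$ is at most $2W$.

Suppose first that $|g|\le6$. At least half of $I$ lies either in $(-\infty,t_0]$, where $\Phi_x'\le-a$, or in $[t_0,8]$, where $\Phi_x''\gtrsim1$. Thus $W\gtrsim\min\{a|g|,g^2\}$.

If $p=0$ or $|g|=6$, we even have $W\gtrsim g^2$. For $a\ge1/2$ this follows from the last bound. For $a<1/2$ we have $\Phi_x''\gtrsim1$ on both $[-8,-t_0]$ and $[t_0,8]$, and one of them contains a third of $I$. By convexity, $W\gtrsim|g|$ for $|g|\ge6$.

Therefore $\min\{g^2,u^2\}\lesssim(1+u)W$, except when $p>0$ and $a<|g|<6$. In the exceptional case $\min\{g^2,u^2\}\lesssim\min\{u_1^2,u_1W/a\}$, where $u_1=\min\{u,1\}$. Split at $a=\frac12C_\tau(\varepsilon/u_1)^{1/(\tau+1)}$ and use (2.3). The exceptional integral is $\lesssim\varepsilon u_1(u_1/\varepsilon)^{1/(\tau+1)}$.

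Altogether, since $u^2\gtrsim\varepsilon$,
$$\int v\min\{g^2,u^2\}\lesssim\varepsilon\Big\{u+(u^2/\varepsilon)^\omega+1_{\{p>0\}}\,u_1(u_1/\varepsilon)^{\frac1{\tau+1}}\Big\}.$$
After multiplication by $(R/u)^s$, each term in braces is a power of $u$ on $[h,1]$ and on $[1,\infty)$, so it is enough to check endpoints.

The first two terms are single powers. They are $\lesssim R^s\varepsilon^{-(s+\tau\omega)/(\tau+2)}$ at $u=h$. They are at most $R$ at $u=R$, because $\lambda^{-\omega}\le R$. The third is $\asymp(R/h)^s$ at $u=h$, equals $R^s\varepsilon^{-1/(\tau+1)}$ at $u=1$, and decreases afterwards. All these values are $\lesssim\Gamma$. □

**Proof of Lemma 5.** By (2.6), $B_1$ is covered by at most $e^k$ uniform balls of radius $\varrho=(C_s/k)^{1/s}$.

Choose points $x^1,\dots,x^k$ successively, so that $x^j$ maximizes the distance $\sigma_j$ of $K(x^j,\cdot)$ from the span of its predecessors. Then $\sigma_1\ge\dots\ge\sigma_k$, and every $g$ vanishing at these points satisfies $\|g\|_\infty\le\sigma_k\|g\|$. Evaluation at the $k$ points maps $B_1$ onto an ellipsoid. Its volume is $\sigma_1\cdots\sigma_k$ times that of the Euclidean unit ball, hence at least $(2\sigma_k/\sqrt k)^k$. The volume is also at most $e^k(2\varrho)^k$. So $\sigma_k\le e\sqrt k\,\varrho$.

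Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of the trace class form $\int\nu g^2$ on $\mathcal H_K$. The image of $B_1$ in $L^2(\nu\,dP_X)$ contains a $k$-dimensional ball of radius $\sqrt{\mu_k}$. Comparing volumes gives $\mu_k\le e^2\varrho^2\int\nu$.

The functions that vanish at $x^1,\dots,x^k$ and are orthogonal to the first $k$ eigenvectors form the required subspace. □

**Proof of Lemma 7.** Write $b=b_z$. By convexity and (2.4),
$$b(\sigma+u)\ge b(u)-|\sigma||b'(u)|\ge\tfrac12b(u)-C\sigma^21_{\{b(u)>0\}}.\tag{A.2}$$
This settles the case $x\notin A$, where $\chi=0$ and $b(\sigma)\lesssim\sigma^2$. Let $x\in A$ and, by symmetry, $t\ge t_0+h$.

If $y=-1$, then $\chi=0$ and $b(\sigma)=0$. If moreover $b(u)>0$, then $[t+u,t]\supset[t_0,t_0+h]$. Since $\bar\eta\ge1/2$, this gives $d_x(u)\gtrsim h^2$. So $\sigma^2\lesssim\iota\,d_x(u)$, and (A.2) suffices.

If $y=1$ and $|u|\le h/2$, we use $\frac34\chi\le b''\le\frac54\chi$ on $(-h,h)$. By (2.1), $|b'(\sigma)-\chi\sigma|\lesssim\chi\sigma^2$. Therefore
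$$b(\sigma+u)-b(\sigma)-\tfrac12b(u)-\chi\sigma u\ge\tfrac1{16}\chi u^2-C\chi\sigma^2|u|\ge-C'\chi\sigma^4.$$

If $y=1$ and $|u|>h/2$, put $u'=u-\frac h4\operatorname{sgn}u$. A step of length $h/4$ away from $0$ multiplies $b''$ by at most $5/4$. Hence $|b'(u)|\le\frac94|b'(u')|\le9b(u)/h$. By (3.4), $b(\sigma)+\chi|\sigma u|\lesssim\iota\chi h|u|\lesssim\iota\,b(u)$. The first inequality in (A.2) now gives
$$b(\sigma+u)-b(\sigma)-\chi\sigma u\ge(1-C\iota)b(u)\ge\tfrac12b(u).\qquad\square$$

## References

[1] J.-Y. Audibert and A. B. Tsybakov. Fast learning rates for plug-in classifiers. *Ann. Statist.*, 35: 608–633, 2007.

[2] F. Bach. Self-concordant analysis for logistic regression. *Electron. J. Stat.*, 4: 384–414, 2010.

[3] A. Benabid, J. Fan, and D. H. Xiang. Comparison theorems on large-margin learning. *Int. J. Wavelets Multiresolut. Inf. Process.*, 19: 2150015, 2021.

[4] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

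[5] V. Cabannes, F. Bach, and A. Rudi. Fast rates for structured prediction. In *Conference on Learning Theory*, 2021.

[6] V. H. de la Peña and S. J. Montgomery-Smith. Decoupling inequalities for the tail probabilities of multivariate U-statistics. *Ann. Probab.*, 23: 806–816, 1995.

[7] J. Fan and D. H. Xiang. Quantitative convergence analysis of kernel based large-margin unified machines. *Commun. Pure Appl. Anal.*, 19, 2020. doi:10.3934/cpaa.2020180.

[8] G. Lei, L. Shi, and X. Yuan. High-order Gaussian approximation of Besov functions on manifolds. arXiv:2610.27022, 2026.

[9] Y. Li and J. Siegel. Entropy-based convergence rates of greedy algorithms. arXiv:2304.13332, 2023.

[10] Y. Liu, H. H. Zhang, and Y. Wu. Hard or soft classification? Large-margin unified machines. *J. Amer. Statist. Assoc.*, 106: 166–177, 2011.

[11] J. S. Marron, M. Todd, and J. Ahn. Distance-weighted discrimination. *J. Amer. Statist. Assoc.*, 102: 1267–1271, 2007.

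[12] J. Neyman and E. L. Scott. Consistent estimates based on partially consistent observations. *Econometrica*, 16: 1–32, 1948.

[13] K. Sridharan, S. Shalev-Shwartz, and N. Srebro. Fast rates for regularized objectives. In *Advances in Neural Information Processing Systems 21*, 2008.

[14] I. Steinwart and A. Christmann. *Support Vector Machines*. Springer, 2008.

[15] A. B. Tsybakov. Optimal aggregation of classifiers in statistical learning. *Ann. Statist.*, 32: 135–166, 2004.

[16] Z. Zhang, L. Shi, and D. X. Zhou. Classification with deep neural networks and logistic loss. *J. Mach. Learn. Res.*, 25, 2024.
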